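# The Price of Stability in Discounted Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal policy of a discounted Markov Decision Process (MDP) can be unstable. We determine how much optimality must then be given up to obtain stability: the smallest factor $\alpha_\star$ within which a mean-square stabilizing policy can keep its expected cost-to-go, from all initial states and at all times. For controllable nonlinear stochastic systems with Lipschitz dynamics and costs of quadratic growth, we prove that $\alpha_\star$ is the largest well-posedness threshold of a family of unconstrained problems, whose discount factors lie between the given one and 1. For linear-quadratic problems this gives a scalar search over semidefinite programs and, without multiplicative noise, a frequency-domain formula. A convex undiscounted Model Predictive Control (MPC) scheme then attains every factor above $\alpha_\star$. We also show that deterministic policies can be arbitrarily worse than randomized ones.

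## 1 Introduction

Discounting is standard in MDPs and Reinforcement Learning, but a discounted optimal policy may let the state diverge. Conditions which exclude this are given in [1–3]. When they fail, one would like the best policy among those that stabilize.

Zanon, Gros and Palladino [4] formulated this problem. They approached it by converting the discounted MDP into an undiscounted one, to which the stability theory of MPC applies. Their conversion assumes that the expected value function converges under the optimal policy. It therefore leaves open the case in which that policy diverges and the stability constraint is active.

For deterministic linear-quadratic problems, de Brusse et al. [5] design near-optimal stabilizing gains from sufficient matrix inequalities. They ask for a quantification of the loss, and for a study of controllers more general than static gains. Finite MDPs with a reachability constraint are treated in [6]. We know of no earlier characterization of the unavoidable loss for multivariable systems, even linear ones.

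We give such a characterization over all policies, allowing memory and randomization. If second moments grow at rate $\varrho\ge1$ under the optimal policy, then

$$\alpha_\star=\sup_{1/\varrho\le\beta\le1}\varphi(\beta),$$

where $\varphi(\beta)$ is the threshold at which a modified problem with discount factor $\beta$ becomes unbounded below. The modified cost of [4] belongs to the endpoint $\beta=1$. That endpoint alone does not determine $\alpha_\star$: a stabilizing policy must bring the growth rate down from $\varrho$ to 1, and the most expensive rate can lie in between.

Our measure of loss extends the one used in relaxed dynamic programming [7,8]. The proof borrows an idea from the investment theory of Cantor and Lippman [9,10], see also [11]: projects with positive present values over a range of interest rates can be scheduled so as to finance each other. We show that MDP trajectories can act as such projects, and that this mechanism is necessary as well as sufficient for near-optimal stabilization.

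Section 2 defines the problem. Section 3 proves the formula and evaluates it for the Linear Quadratic Regulator (LQR). Section 4 gives the MPC scheme, Section 5 contains examples, and Section 6 concludes.

## 2 Preliminaries

Consider the system

$$s_{t+1}=f(x_t,w_t),\qquad x_t=(s_t,a_t)\in\mathbb R^n\times\mathbb R^m,$$

with $f$ Borel, i.i.d. noise $w_t$, stage cost $L$ and discount factor $\gamma\in(0,1)$. Let $V(s)$ be the optimal expected discounted cost from $s$. For a given policy and initial state we write

$$\ell_t=\mathbb E\,L(x_t),\qquad v_t=\mathbb E\,V(s_t).$$

A *policy* selects $a_t$ as a Borel function of $s_0,w_0,\dots,w_{t-1}$ and an independent random seed. Access to the noise is only a convenience, since the same laws of $x_t$ are produced by a randomized rule depending on $(s_0,t,s_t)$ [12]. Constants $C$ may change from line to line.

### 2.1 Stability and Suboptimality

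A policy is *stabilizing* if there are $C$ and $\lambda\in(0,1)$ such that

$$\ell_t\le C(\lambda^t|s_0|^2+1)\qquad\text{for all }s_0,\ t. \tag{1}$$

**Assumption 1.**

1. $|f(x,w)-f(x',w)|\le\xi(w)|x-x'|$ and $|f(0,w)|\le\xi(w)$, where $\mathbb E\,\xi(w)^2<\infty$.
2. $\sqrt L$ is Lipschitz, and $L(x)\ge c|x|^2$ for some $c>0$.
3. There is a stabilizing policy $\kappa$, with constants $C_\kappa,\lambda_\kappa$ in (1).

Then $c|s|^2\le V(s)\le C(1+|s|^2)$. The Bellman equation holds, and there is an optimal deterministic stationary policy $\pi_\star$ [13, Ch. 9], which we fix. Every policy with finite $\ell_t$ satisfies

$$v_t+v_{t+1}\le C(1+\ell_t),\qquad \ell_t\ge v_t-\gamma v_{t+1}, \tag{2}$$

and the second relation is an equality under $\pi_\star$.

Measuring the loss only at time zero is uninformative. Following $\pi_\star$ for $T$ steps and then $\kappa$ is stabilizing, and loses at most $C\gamma^T(1+v_T)$. This tends to zero, although the loss has only been postponed. We therefore call a policy *$\alpha$-optimal* if

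$$\sum_{k\ge0}\gamma^k\ell_{t+k}\le\alpha v_t\qquad\text{for all }s_0,\ t. \tag{3}$$

For a stationary policy $\pi$ with value function $V_\pi$, this is exactly the usual condition $V_\pi\le\alpha V$. The *price of stability* is

$$\alpha_\star=\inf\{\alpha:\ \text{some stabilizing policy is }\alpha\text{-optimal}\}.$$

For given $\alpha$, define the *surplus*

$$\sigma_t=\alpha(v_t-\gamma v_{t+1})-\ell_t .$$

If a stabilizing policy has $\sigma_t\ge0$ for all $s_0,t$, then summing $\gamma^k\sigma_{t+k}$ gives (3). In the other direction, let $u_t$ be the slack in (3), so that $\sigma_t=u_t-\gamma u_{t+1}$. If $u_t\ge0$ for $t\ge T$, $\beta\ge\gamma$ and $\sum\beta^tv_t<\infty$, then

$$\sum_{t\ge T}\beta^t\sigma_t=\beta^Tu_T+(\beta-\gamma)\sum_{t>T}\beta^{t-1}u_t\ge0. \tag{4}$$

**Assumption 2.** One of the following holds.

- (a) There are $N_0,C$ such that, for every $s$, some policy started at the origin satisfies $\sum_{t<N_0}\ell_t\le C(1+|s|^2)$ and $\mathbb E|s_{N_0}-s|^2\le C$.
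- (b) $L(x)=x^\top Hx$ with $H\succ0$, and $f=A(w)s+B(w)a+d(w)$, where $d$ has zero mean and covariance $W$ and is independent of $(A,B)$.

Condition (a) is controllability up to the noise. With additive noise it holds, for instance, for $f=F(s)+a+w$, and for controllable linear systems perturbed by a bounded nonlinearity. Case (b) requires no controllability.

### 2.2 Growth Rate and Regularity

Under $\pi_\star$ we have $v_t\le\gamma^{-t}V(s_0)$. Set $G_t=\limsup_{|s_0|\to\infty}v_t/V(s_0)$. By the Markov property, for every $\varepsilon>0$,

$$v_{t+j}\le(G_j+\varepsilon)v_t+C_{j,\varepsilon}\qquad\text{under }\pi_\star. \tag{5}$$

Thus $G$ is submultiplicative, $\varrho=\lim G_t^{1/t}$ exists, and $G_t\ge\varrho^t$. Since $L\ge c'V-c$ for some $c'\in(0,1)$, we also have

$$\gamma v_{t+1}\le(1-c')v_t+c\qquad\text{under }\pi_\star, \tag{6}$$

so $\varrho<1/\gamma$. If $\varrho<1$, iterating (5) shows that $\pi_\star$ is stabilizing. Otherwise we write

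$$\beta_\star=1/\varrho,\qquad I=[\beta_\star,1]\subset(\gamma,1].$$

**Lemma 1.** *Let two trajectories be driven by the same actions and noise, from possibly random initial states $s_0,s_0'$ independent of that noise. For all $t$ and $\varepsilon>0$,*

$$|\ell_t-\ell_t'|+|v_t-v_t'|\le\varepsilon\ell_t'+C_{t,\varepsilon}\,(1+\mathbb E|s_0-s_0'|^2).$$

**Proof.** We have $|s_t-s_t'|\le\xi(w_0)\cdots\xi(w_{t-1})|s_0-s_0'|$. By (2) and symmetry, it suffices to prove

$$F(x)\le(1+\varepsilon)F(x')+C_\varepsilon(1+|x-x'|^2)$$

for $F\in\{L,V\}$ and all $\varepsilon>0$. For $L$, this holds because $\sqrt L$ is Lipschitz.

For $V$, start at $s$, apply for $N$ steps the actions that $\pi_\star$ generates from $s'$, and then continue optimally. We have $V(s_N)\le C(1+V(s_N')+|s_N-s_N'|^2)$. Using (6) and the bound for $L$,

$$V(s)\le\big(1+\varepsilon/2+C(1-c')^N\big)V(s')+C_{\varepsilon,N}(1+|s-s'|^2).$$

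Take $N$ large. ∎

## 3 The Price of Stability

For $\beta\in(\gamma,1]$ and $\alpha>0$, define

$$\tilde L_{\alpha,\beta}(s,a)=L(s,a)+\alpha(\gamma-\beta)\,\mathbb E[V(s_+)\mid s,a].$$

The stage cost of [4] is $\tilde L_{1,1}$. Fix $\mu=C_\kappa/(c(1-\lambda_\kappa))$ and consider, over policies with finite $\ell_t$, the problems

$$\inf\ \mathbb E\Big[\sum_{t<N}\beta^t\tilde L_{\alpha,\beta}(x_t)+\mu\beta^NV(s_N)\ \Big|\ s_0=0\Big]. \tag{7}$$

They contain no stability constraint. We define

$$\varphi(\beta)=\inf\{\alpha>0:\ \text{(7) equals }-\infty\text{ for some }N\}.$$

### 3.1 Excursions

An *excursion* is a finite termwise limit

$$(v_t,\ell_t)_{t\ge0}=\lim_k M_k^{-1}(v_t^k,\ell_t^k)_{t\ge0},$$

where $M_k\to\infty$ and $(v^k,\ell^k)$ is generated by a policy $\pi_k$ started at the origin. Positive multiples of excursions are excursions. By (2), every excursion satisfies

$$v_0=0,\qquad v_t+v_{t+1}\le C\ell_t,\qquad \ell_t\ge v_t-\gamma v_{t+1}.$$

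We call it *decaying* if $\ell_t$ tends to zero exponentially.

Suppose that $M_k^{-1}\sum_{t<N}\ell_t^k$ is bounded, and let every $\pi_k$ switch at time $N$ to a fixed stabilizing policy. By (1), a subsequence then defines a decaying excursion. If the switch is to $\kappa$, this excursion satisfies

$$\sum_{t\ge N}\ell_t\le\mu v_N. \tag{8}$$

The *surplus series* of a decaying excursion is $e(z)=\sum_t\sigma_tz^t$. Since $v_0=0$,

$$e(\beta)=\alpha(\beta-\gamma)\sum_t\beta^tv_{t+1}-\sum_t\beta^t\ell_t.$$

**Lemma 2.** *We have*

$$\varphi(\beta)=\inf\frac{\sum_t\beta^t\ell_t}{(\beta-\gamma)\sum_t\beta^tv_{t+1}}\ \ge 1, \tag{9}$$

*where the infimum is over decaying excursions with $v\neq0$. In particular, $\varphi(\beta)<\alpha$ if and only if some decaying excursion has $e(\beta)>0$.*

**Proof.** The objective in (7) equals

$$\sum_{t<N}\beta^t\big(\ell_t-\alpha(\beta-\gamma)v_{t+1}\big)+\mu\beta^Nv_N.$$

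If an excursion has ratio below $\alpha$, this expression is negative on it for large $N$. Its generating policies then drive (7) to $-\infty$.

Conversely, let policies $\pi_k$ drive (7) to $-\infty$. By (2), $M_k=\sum_{t<N}\ell_t^k\to\infty$. Switch to $\kappa$ at time $N$. The resulting excursion has $\sum_{t<N}\ell_t=1$ and a nonpositive objective. By (8),

$$0<\sum_t\beta^t\ell_t\le\alpha(\beta-\gamma)\sum_t\beta^tv_{t+1}.$$

This proves the equality in (9). The bound by 1 follows by summing $\beta^t\ell_t\ge\beta^t(v_t-\gamma v_{t+1})$. ∎

Although the system is nonlinear, excursions can be added to a policy. We set their terms to zero at negative times.

**Lemma 3.** *Let $\pi$ be a policy for which each $\ell_t$ is locally bounded in $s_0$. Take finitely many excursions $(v^i,\ell^i)$, delays $\tau_i\ge0$, and locally bounded Borel weights $y_i(s_0)\ge0$. For every $\bar T$ there is a policy whose $v_t$ and $\ell_t$ differ by at most 1 from*

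$$v_t^\pi+\sum_iy_i(s_0)\,v^i_{t-\tau_i}\qquad\text{and}\qquad \ell_t^\pi+\sum_iy_i(s_0)\,\ell^i_{t-\tau_i}$$

*for all $s_0$ and $t\le\bar T$.*

**Proof.** Let $\pi_k^i,M_k^i$ generate excursion $i$. At time zero, draw label $i$ with probability $y_i(s_0)/M_k^i$, and no label with the remaining probability. Follow $\pi$, except that under label $i$, from time $\tau_i$ on, use the actions of $\pi_k^i$. These are computed on a copy of the system started at the origin and driven by the actual noise.

Conditionally on label $i$, Lemma 1 shows that the values at time $t\ge\tau_i$ differ from those of the copy by at most

$$\varepsilon\ell^{i,k}_{t-\tau_i}+C_\varepsilon(1+\mathbb E|s_{\tau_i}|^2).$$

Multiply by the probability of the label, and let $k\to\infty$ and then $\varepsilon\to0$. The probability of having no label tends to 1. Hence $v_t$ and $\ell_t$ converge to the stated sums, uniformly for bounded $s_0$. Choose $k$ large as a function of $\lceil|s_0|\rceil$. ∎

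The next lemma states that the instability of $\pi_\star$ can be excited from the origin.

**Lemma 4.** *Suppose that Assumptions 1–2 hold and $\varrho\ge1$. There is $N_0$ such that, for every $\Theta$, some excursion satisfies*

$$\sum_{t<N_0}\ell_t\le1,\qquad \ell_t=v_t-\gamma v_{t+1}\ \ (t\ge N_0),\qquad \sum_{t\ge N_0}\beta_\star^tv_t>\Theta .$$

**Proof.** Case (b) is proved after Lemma 6, independently of Theorem 1.

In case (a), fix $T$ and choose states $s^k\to\infty$ along which the limsup defining $G_T$ is attained. Steer from the origin towards $s^k$ in $N_0$ steps. Then apply the actions of $\pi_\star$, computed on a copy started exactly at $s^k$. Normalize by $M_k=C'V(s^k)$, where $C'$ is independent of $T$ and large enough to give the first property.

By Lemma 1 and (5), a subsequence yields an excursion with the second property, and with

$$G_T/C'=v_{N_0+T}\le G_{T-t}\,v_{N_0+t},\qquad 0\le t\le T.$$

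Writing $\hat G_j=\beta_\star^jG_j\ge1$, we obtain

$$\sum_{t=0}^T\beta_\star^tv_{N_0+t}\ge\frac{\hat G_T}{C'}\sum_{j=0}^T\frac1{\hat G_j}.$$

If $\hat G$ is bounded, the right side grows linearly in $T$. If $\hat G$ is unbounded, the term $j=0$ alone is unbounded. ∎

### 3.2 Scheduling the Excursions

Positivity of $e(\beta)$ concerns a weighted sum over time, whereas we need a nonnegative surplus at each time. The following lemma closes this gap. It is a variant of the Cantor–Lippman argument [9,10] for projects of infinite duration.

We use Pólya's theorem [14]: a real polynomial that is positive on $[0,\infty)$ has nonnegative coefficients after multiplication by $(1+z)^k$, for all large $k$.

**Lemma 5.** *Let $e^1,\dots,e^J$ be real power series with coefficients $e^j_t=O(\lambda^t)$, where $0<\lambda<1$, and suppose that $\max_je^j>0$ on $I$. Then there are $\theta\in(0,\beta_\star)$, $\nu\in(\lambda,1)$, an integer $D$ and a constant $C_1$ with the following property. For every $T>D$ there are weights $0\le\omega_{j,\tau}\le C_1\nu^{\tau-T}$ such that $\bar\sigma_t=\sum_j\sum_{\tau=0}^t\omega_{j,\tau}e^j_{t-\tau}$ satisfies*

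$$\bar\sigma_t\ge-C_1\theta^T\ \ (t\le D),\qquad \bar\sigma_t>0\ \ (D<t<T),\qquad \bar\sigma_t\ge\nu^{t-T}\ \ (t\ge T).$$

**Proof.** We write $\succcurlyeq$ for coefficientwise inequality.

*Step 1: reduction to one series.* Approximate $\max(e^j,0)$ uniformly on $I$ by polynomials $p_j$, each a square plus a positive constant. For close approximations, $\Phi=\sum_jp_je^j$ is positive on $I$. After multiplying by a common power of $1+z$, we may assume that $p_j\succcurlyeq0$.

We have $|\Phi_t|\le C\lambda^t$. Replace $\Phi_t$ by $-C\lambda^t$ for all $t\ge N$. For large $N$ this gives

$$\Phi\succcurlyeq\frac{F(z)}{1-\lambda z},$$

with $F$ a polynomial that is positive on $I$.

*Step 2: removal of the roots.* Factor $F=F_0F_1$, where

$$F_1=\prod_i(z-\zeta_i)\prod_i(\zeta_i'-z),\qquad 0\le\zeta_i<\beta_\star,\quad\zeta_i'>1,$$

and $F_0>0$ on $[0,\infty)$. By geometric expansion, $1/F_1$ has nonnegative Laurent coefficients on an open annulus containing $I$. Choose $k$ with $(1+z)^kF_0\succcurlyeq0$, and put

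$$q^j=\frac{(1+z)^kp_j}{F_0(0)F_1}.$$

Then $q^j\succcurlyeq0$ and

$$\sum_jq^je^j\succcurlyeq\frac{(1+z)^kF_0}{F_0(0)(1-\lambda z)}\succcurlyeq1.$$

*Step 3: truncation.* Choose $\theta<\beta_\star$ and $\nu\in(\lambda,1)$ such that $\theta$ and $1/\nu$ lie in the annulus. Let $h$ be the Laurent series with coefficients $h_t=\min(\theta^{-t},\nu^t)$. All these series converge absolutely on $|z|=1$, so

$$\sum_j(q^jh)\,e^j\succcurlyeq h,\qquad 0\le(q^jh)_t\le\min\big(q^j(\theta)\theta^{-t},\ q^j(1/\nu)\nu^t\big).$$

Set $\omega_{j,\tau}=2(q^jh)_{\tau-T}$ for $\tau\ge0$. At time $t\ge0$, the omitted delays $\tau<0$ contribute at most $C\sum_{\tau<0}\theta^{T-\tau}\lambda^{t-\tau}$ in absolute value. Hence, for a large $C_1$ independent of $T$, the weights obey the stated bound and

$$\bar\sigma_t\ge2h_{t-T}-C_1\theta^T\lambda^t.$$

Choose $D$ with $C_1(\theta\lambda)^D\le1$. For $t>D$ and $T>D$, the subtracted term is at most $h_{t-T}$. The three inequalities follow. ∎

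### 3.3 Main Result

**Theorem 1.** *Suppose that Assumptions 1–2 hold. If $\varrho<1$, then $\alpha_\star=1$. Otherwise,*

$$\alpha_\star=\sup_{1/\varrho\le\beta\le1}\varphi(\beta). \tag{10}$$

*In both cases, for every $\alpha>\alpha_\star$ there is a stabilizing policy which satisfies the one-step inequality*

$$\ell_t+\alpha\gamma v_{t+1}\le\alpha v_t\qquad\text{for all }s_0,\ t. \tag{11}$$

**Proof.** If $\varrho<1$, use $\pi_\star$. Assume from now on that $\varrho\ge1$.

*Lower bound.* Let $\pi$ be stabilizing and $\alpha$-optimal, with $\alpha>1$, and let $\beta\in I$. Take the excursion of Lemma 4, and choose $T$ with $\sum_{N_0\le t<T}\beta_\star^tv_t>\Theta$. Switch to $\pi$ at time $T$. The resulting decaying excursion has three phases.

- For $t<N_0$, we have $\sigma_t\ge-C\ell_t$.
- For $N_0\le t<T$, we have $\sigma_t=(\alpha-1)\ell_t\ge(\alpha-1)v_t/C$.
- For $t\ge T$, inequality (3) holds for the generating policies by conditioning on $s_T$. It passes to the limit by Fatou's lemma, so (4) applies.

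Therefore $e(\beta)\ge-C+(\alpha-1)\Theta/C$, with $C$ independent of $\Theta$. This is positive for large $\Theta$, and Lemma 2 gives $\varphi(\beta)<\alpha$. Hence $\sup_I\varphi\le\alpha_\star$.

*Upper bound.* Let $\alpha>\sup_I\varphi\ge1$. By Lemma 2 and compactness of $I$, there are finitely many decaying excursions whose surplus series satisfy $\max_je^j>0$ on $I$. Let $\lambda\in[\lambda_\kappa,1)$ bound their decay rates. Apply Lemma 5, and fix $\varrho_1\in(\varrho,1/\theta)$.

We first construct a policy on a finite block of time. Given $s_0$, let $y$ be the value of $v_D$ under $\pi_\star$, so that $y\le\gamma^{-D}V(s_0)$. Terms $O(1)$ below may depend on the time indices, but not on $s_0$.

The *base policy* follows $\pi_\star$ until time $T>D$, and then $\kappa$. Under $\pi_\star$, (5) gives $v_{t+j}\le C\varrho_1^jv_t+O(1)$. Together with (1) and (2), this yields constants $c_0,C_0>0$, independent of $T$, for which the base policy satisfies

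$$
\begin{aligned}
\sigma_t=(\alpha-1)\ell_t&\ge c_0y-O(1), && t\le D,\\
\sigma_t&\ge0, && D<t<T,\\
|\sigma_t|+v_t&\le C_0\varrho_1^T\lambda^{t-T}y+O(1), && t\ge T.
\end{aligned}
$$

Since $\varrho_1\theta<1$, we can fix $T$ such that $2C_0C_1(\varrho_1\theta)^T<c_0$.

For a block length $\bar T>T$, use Lemma 3 to add excursion $j$, at each delay $\tau\le\bar T$, with weight $2C_0\varrho_1^Ty\,\omega_{j,\tau}$. Since excursions have $v_0=0$, this adds $2C_0\varrho_1^Ty\,\bar\sigma_t+O(1)$ to $\sigma_t$. Comparing the three time ranges with Lemma 5, we find numbers $\delta_t>0$, independent of $s_0$, such that

$$\sigma_t\ge\delta_ty-O(1),\qquad t<\bar T. \tag{12}$$

The bound on the weights and $\nu>\lambda$ give $v_{\bar T}\le C_T\nu^{\bar T}y+O(1)$, with $C_T$ independent of $\bar T$. Fix $\bar T$ so large that

$$v_{\bar T}\le\tfrac12V(s_0)+O(1). \tag{13}$$

By (12), there is $Y$ such that $y>Y$ implies $\sigma_t\ge0$ throughout the block. For initial states with $y\le Y$, use $\pi_\star$ on the whole block instead. Then again $\sigma_t\ge0$, and $v_{\bar T}\le\gamma^{D-\bar T}Y$.

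From every initial state, the block policy thus satisfies (13), together with $\sigma_t\ge0$ and $\ell_t\le C(1+|s_0|^2)$ for $t<\bar T$.

Restart this policy every $\bar T$ steps. Conditioning on the state at the start of each block gives (11), and iterating (13) gives (1). The policy is therefore stabilizing and $\alpha$-optimal. ∎

The lower bound applies to every policy class, and thus to every MPC or neural network parametrization. The upper bound uses the expectations in (3) in an essential way, since Lemma 3 takes large actions with small probability. For linear systems, Section 4 achieves the same result with Gaussian policies.

### 3.4 The LQR Case

Suppose that Assumptions 1 and 2(b) hold. As is standard,

$$V(s)=s^\top Ps+\tfrac{\gamma}{1-\gamma}\operatorname{tr}(PW),\qquad \pi_\star(s)=-Ks,\qquad P\succ0.$$

With $A_K=A-BK$, the rate $\varrho$ is the spectral radius of $X\mapsto\mathbb E\,A_KXA_K^\top$.

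We work with second moments, as in [15]. For a matrix $Z$ with state and action blocks, let

$$\mathcal A(Z)=\mathbb E\,[A\ \ B]\,Z\,[A\ \ B]^\top.$$

The moments $Z_t=\mathbb E\,x_tx_t^\top\succeq0$ satisfy $Z_{t+1}^{ss}=\mathcal A(Z_t)+W$. Conversely, every such sequence with $Z_0^{ss}=s_0s_0^\top$ is realized by

$$a_t=Z_t^{as}(Z_t^{ss})^\dagger s_t+\eta_t,\qquad \eta_t\sim\mathcal N\big(0,\ Z_t^{aa}-Z_t^{as}(Z_t^{ss})^\dagger Z_t^{sa}\big), \tag{14}$$

with independent $\eta_t$. The terms involving $W$ cancel in the surplus, which equals

$$\sigma(Z_t):=\alpha\operatorname{tr}P\big(Z_t^{ss}-\gamma\mathcal A(Z_t)\big)-\operatorname{tr}HZ_t.$$

A *path* is a sequence $Z_t\succeq0$ with $Z_{t+1}^{ss}=\mathcal A(Z_t)$. We use two facts about paths.

**(F1)** The excursions are exactly the sequences $v_t=\operatorname{tr}PZ_t^{ss}$, $\ell_t=\operatorname{tr}HZ_t$ along paths with $Z_0^{ss}=0$. Indeed, the normalized moments of the generating policies are bounded at each time and have a convergent subsequence. Conversely, one can add $M_k$ times a path to any moment sequence started at the origin.

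**(F2)** From every $Z_0^{ss}=X\succeq0$ there is a path with $\operatorname{tr}HZ_t\le C\lambda^t\operatorname{tr}X$. For $X=ss^\top$, run a stabilizing policy from $ks$, divide its moments by $k^2$, and take a subsequential limit. For general $X$, sum over a spectral decomposition. If the policy satisfies (11), the path satisfies $\sigma(Z_t)\ge0$.

Call $Z\succeq0$ *$\beta$-balanced* if $Z^{ss}=\beta\mathcal A(Z)$, so that $\beta^{-t}Z$ is a path. Let $X_t$ be the state moments of the path $Z_t=\operatorname{diag}(X_t,I_m)$ with $X_0=0$.

**Lemma 6.** *If $Z$ is $\beta$-balanced with $0<\beta\le1$, then $Z^{ss}\preceq CX_n$ for some $C$.*

**Proof.** The ranges of the $X_t$ are nested, and each determines the next. Hence $X_n$ and $X_{n+1}$ have the same range. Let $\Pi$ be the orthogonal projector onto its complement. From $\Pi X_{n+1}\Pi=0$ we get $\Pi B=0$ and $\Pi A=\Pi A\Pi$ almost surely.

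Consequently, $\Pi Z_t^{ss}\Pi$ is the same along all paths from $Z^{ss}$. It equals $\beta^{-t}\Pi Z^{ss}\Pi$ along the balanced path, and it tends to zero along the path in (F2). Thus $\Pi Z^{ss}\Pi=0$. ∎

**Proof of Lemma 4 in case (b).** By the Perron–Frobenius theorem for the semidefinite cone, there is $X_\star\succeq0$, $X_\star\ne0$, with $\mathbb E\,A_KX_\star A_K^\top=\varrho X_\star$. The corresponding moment matrix $Z_\star$ of $a=-Ks$ is $\beta_\star$-balanced. Reach $X_n$ in $N_0=n$ steps, and then follow $\pi_\star$. Lemma 6 gives $v_{n+t}\ge\varrho^t\operatorname{tr}(PX_\star)/C$, so $\sum_t\beta_\star^tv_t=\infty$. Rescaling gives $\sum_{t<n}\ell_t\le1$. ∎

**Theorem 2.** *Suppose that Assumptions 1 and 2(b) hold and $\varrho\ge1$.*

*(i) The threshold in (10) is the value of the semidefinite program*

$$\varphi(\beta)=\inf\big\{\operatorname{tr}HZ:\ Z\succeq0,\ Z^{ss}=\beta\mathcal A(Z),\ (\beta-\gamma)\operatorname{tr}P\mathcal A(Z)=1\big\}. \tag{15}$$

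*(ii) Let $A,B$ be constant, and put $R_\gamma=H^{aa}+\gamma B^\top PB$. Then*

$$\alpha_\star=1+\sup_{1\le r\le\rho(A_K)}\frac1{(1-\gamma r^2)\,g(r)^2},\qquad g(r)=\sup_{|z|=r}\big\|P^{1/2}(zI_n-A_K)^{-1}BR_\gamma^{-1/2}\big\|. \tag{16}$$

*Here $\rho$ is the spectral radius, $\|\cdot\|$ is the spectral norm, eigenvalues of $A_K$ are omitted from the supremum over $z$, and $1/\infty=0$.*

*(iii) If $\alpha<\alpha_\star$, every $\alpha$-optimal policy has $\sup_t\mathbb E|s_t|^2=\infty$ from some initial state.*

**Proof.** (i) For the path of a decaying excursion, $Z=\sum_t\beta^tZ_t$ is $\beta$-balanced. The ratio in (9) equals $\operatorname{tr}HZ/((\beta-\gamma)\operatorname{tr}P\mathcal A(Z))$. Thus $\varphi(\beta)$ is at least the value of the program.

Conversely, take a feasible $Z$ and scale it, by Lemma 6, so that $Z^{ss}\preceq X_n$. After reaching $X_n$, follow the sum of two paths. The first is $\beta^{-j}Z$ for $T$ steps, continued by (F2). The second is the path in (F2) from $X_n-Z^{ss}$. Then $\sum_t\beta^tZ_t=T\beta^nZ+O(1)$ as $T\to\infty$, which gives the reverse inequality.

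(ii) Put $r=\beta^{-1/2}$ and $b=a+Ks$. The Riccati equation gives

$$L(s,a)=s^\top Ps-\gamma(As+Ba)^\top P(As+Ba)+b^\top R_\gamma b.$$

Realize a path by (14) on the system without noise. The ratio in (9) becomes

$$1+\frac{\sum_t\beta^t\,\mathbb E\,b_t^\top R_\gamma b_t}{(1-\gamma r^2)\sum_t\beta^t\,\mathbb E\,s_t^\top Ps_t}.$$

Since $s_0=0$, the $z$-transforms satisfy $(zI_n-A_K)\hat s=B\hat b$. By Parseval's identity on $|z|=r$, the ratio is at least $1+1/((1-\gamma r^2)g(r)^2)$.

For the converse, take $|z|=r$ and $b\in\mathbb C^m$. Put $s=(zI_n-A_K)^{-1}Bb$ and $x=(s,b-Ks)$. Then $[A\ \ B]x=zs$, so $\operatorname{Re}(xx^*)$ is $\beta$-balanced. For $s\neq0$ its ratio is

$$1+\frac{b^*R_\gamma b}{(1-\gamma r^2)\,s^*Ps}.$$

Optimize over $z$ and $b$, and use (10) with $\varrho=\rho(A_K)^2$.

(iii) We may assume $1<\alpha<\alpha_\star$. The matrix $Z_\star$ shows that $\varphi(\beta_\star)=1$, so $\beta_\star<1$. Since $H\succ0$, the value of (15) is lower semicontinuous in $\beta$. Hence $\varphi(\beta)>\alpha$ for some $\beta\in(\beta_\star,1)$.

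The dual of (15) is strictly feasible at zero multipliers, so there is no duality gap. There is therefore a symmetric $\Lambda$ such that, for all $Z\succeq0$,

$$\operatorname{tr}HZ-\alpha(\beta-\gamma)\operatorname{tr}P\mathcal A(Z)+\operatorname{tr}\Lambda\big(Z^{ss}-\beta\mathcal A(Z)\big)\ge0.$$

With $\Gamma=\Lambda+\alpha P$, this reads

$$\sigma(Z)\le\operatorname{tr}\Gamma\big(Z^{ss}-\beta\mathcal A(Z)\big). \tag{17}$$

We have $\sigma(Z_\star)>0$ and $\beta\varrho>1$, so (17) gives $\operatorname{tr}\Gamma X_\star<0$. Thus $s^\top\Gamma s<0$ for some $s$.

If an $\alpha$-optimal policy has bounded state moments from $s_0$, then (4) and (17) give

$$0\le\sum_t\beta^t\sigma_t\le s_0^\top\Gamma s_0+\frac{\beta}{1-\beta}\operatorname{tr}\Gamma W.$$

This fails when $s_0$ is a large multiple of $s$. ∎

By (iii), the price is unchanged if stability is weakened to boundedness of $\mathbb E\,V(s_t)$. The quantity $1/g(r)$ has the form of a complex stability radius [16], taken with respect to the circle $|z|=r$.

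## 4 Near-Optimal Stabilization Based on MPC

We remain in the setting of Section 3.4. By Theorem 1, nothing is lost by replacing (3) with the one-step inequality (11). We can therefore impose discounted near-optimality as a path constraint, and let an undiscounted objective provide stability:

$$
\begin{aligned}
U_N(X)=\min_{Z_0,\dots,Z_{N-1}\succeq0}\ &\sum_{k<N}\operatorname{tr}HZ_k\\
\text{s.t. }\ &Z_0^{ss}=X,\qquad Z_{k+1}^{ss}=\mathcal A(Z_k),\qquad \sigma(Z_k)\ge0 .
\end{aligned}\tag{18}
$$

This semidefinite program is feasible for all $X\succeq0$ and $\alpha\ge1$, because the moments of $\pi_\star$ satisfy its constraints. Let $Z_t[X]$ be the path obtained from $X$ by applying the first element of a minimizer in receding horizon.

**Theorem 3.** *Suppose that Assumptions 1 and 2(b) hold, and let $\alpha>\alpha_\star$. For all sufficiently large $N$, the following hold.*

*(i) The Gaussian policy (14) with*

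$$Z_t=Z_t[s_0s_0^\top]+\sum_{j<t}Z_j[W]$$

*is stabilizing and $\alpha$-optimal. Moreover, $\mathbb E\,V(s_t)$ has a finite limit independent of $s_0$.*

*(ii) Let $A,B$ be constant and $W=0$. Consider $M\ge n+m$ copies of the system, controlled jointly, with the sum of their costs. This MDP has the same $\alpha_\star$. For it, (18) yields a deterministic stationary policy which is globally exponentially stabilizing and satisfies $V_\pi\le\alpha V$ at every state.*

**Proof.** Theorem 1 and (F2) give $U_j(X)\le C\operatorname{tr}X$, uniformly in $j$. Since $H\succ0$, there is $\bar C>1$ such that $U_j(Z^{ss})\le\bar C\operatorname{tr}HZ$ for all $j$ and all $Z\succeq0$.

We now use the standard argument for MPC without terminal conditions [8,17]. Along a minimizer, the remaining cost contracts at each step by the factor $\vartheta=1-1/\bar C$. The last stage therefore costs at most $\vartheta^{N-1}U_N(X)$. Drop the first stage, and replace the last one by an optimal two-stage continuation. This gives

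$$U_N(\mathcal A(Z_0))\le(\vartheta+\bar C\vartheta^{N-1})\,U_N(X).$$

For large $N$ the factor is some $\lambda<1$, so $\operatorname{tr}HZ_t[X]\le C\lambda^t\operatorname{tr}X$.

(i) By linearity, the stated sequence satisfies $Z_{t+1}^{ss}=\mathcal A(Z_t)+W$ and $\sigma(Z_t)\ge0$. It obeys (1) and converges to $\sum_jZ_j[W]$.

(ii) Replication changes neither $\rho(A_K)$ nor $g$, so it preserves $\alpha_\star$. Arrange the states as the columns of $S\in\mathbb R^{n\times M}$, and let $Z=Z_0[SS^\top]$. Let $\Sigma$ be the corresponding covariance in (14). Since $M\ge n+m$, there is $O\in\mathbb R^{m\times M}$ with $OO^\top=I_m$ and $OS^\top=0$. Apply as actions the columns of

$$Z^{as}(Z^{ss})^\dagger S+\Sigma^{1/2}O.$$

The sum of $xx^\top$ over the copies is then exactly $Z$. The closed loop follows the path $Z_t[S_0S_0^\top]$, so it decays exponentially and satisfies (11) along every trajectory. ∎

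Part (ii) shows that (16) is also sharp for the deterministic stationary policies of [4], in the following sense. No lower bound on their loss that is unchanged by replicating the plant can exceed it.

## 5 Examples

All three examples are linear-quadratic and noise-free.

### 5.1 Scalar LQR

The example of [4] has $A=2$, $B=1$ and $L=s^2+a^2$. For $\gamma<1/3$ we have $1<A_K<\gamma^{-1/2}$. The fraction in (16) is

$$\frac{R_\gamma(A_K-r)^2}{P(1-\gamma r^2)},$$

which decreases on $[1,A_K]$. Its value at $r=1$ is the relative loss of the policy $a=-s$. Therefore

$$\alpha_\star=\frac{2}{(1-\gamma)P}.$$

In [4], this marginally stable gain was found to be the limit of the best stabilizing linear gains. We conclude that nonlinearity, memory and randomization cannot improve on it.

### 5.2 An Intermediate Discount Factor Determines the Price

In the remaining examples we take $\gamma=1/2$ and

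$$L(s,a)=|s|^2+|a|^2-\tfrac12|As+Ba|^2. \tag{19}$$

This cost is positive definite when $\|[A\ \ B]\|^2<2$. Every finite discounted cost telescopes to $|s_0|^2+\sum_t\gamma^t|a_t|^2$. Hence $K=0$, and $P$ and $R_\gamma$ are identity matrices.

Let $A=\operatorname{diag}(1,1.2)$ and $B=I_2/2$. Then $1/g(r)=2\min(r-1,\,1.2-r)$ on $[1,1.2]$. The threshold $\varphi$ equals 1 at both endpoints, so the undiscounted problem detects no loss. The supremum is attained at $r=1.1$, and $\alpha_\star=87/79$.

### 5.3 Deterministic Policies Can Be Arbitrarily Worse

For $0<\varepsilon\le1/10$, use (19) with the controllable pair

$$A=\begin{bmatrix}1&\varepsilon^3\\ \varepsilon&1\end{bmatrix},\qquad B=\begin{bmatrix}0\\ \varepsilon^{3/2}\end{bmatrix}.$$

**Proposition 1.** *For this problem, $\alpha_\star\le1+13\varepsilon$. No deterministic stabilizing policy, with or without memory, is $(1+1/\varepsilon)$-optimal.*

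**Proof.** The eigenvalues of $A$ are $1\pm\varepsilon^2$. Every circle $|z|=r$ with $1\le r\le1+\varepsilon^2$ contains a point with $|z-1|=2\varepsilon^2$. At that point, the second entry of $(zI_2-A)^{-1}B$ has modulus

$$\frac{\varepsilon^{3/2}|z-1|}{|(z-1)^2-\varepsilon^4|}\ge\frac{2}{5\sqrt\varepsilon}.$$

The first claim follows from (16).

A deterministic $(1+1/\varepsilon)$-optimal policy satisfies $|a_t|\le\varepsilon^{-1/2}|s_t|$ at all times. If $s=(s^{(1)},s^{(2)})$ has nonnegative entries, then

$$s_+^{(2)}\ge\varepsilon s^{(1)}+s^{(2)}-\varepsilon\big(s^{(1)}+s^{(2)}\big)\ge0,\qquad s_+^{(1)}\ge s^{(1)}.$$

The nonnegative quadrant is therefore invariant, and the first coordinate never decreases on it. This contradicts (1) for large initial states. ∎

## 6 Conclusions

We have characterized the loss of optimality that mean-square stability forces on a discounted MDP. It is governed by the discount factors between $1/\varrho$ and 1. For linear-quadratic problems it is given by (10) and (15), and convex MPC approaches it arbitrarily closely.

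The formula is exact over policies with memory and randomization. For deterministic stationary policies it is a lower bound, which is tight for sufficiently replicated noise-free linear plants but can be far from tight for a single plant. The exact price within that smaller class remains open, as does the case of hard state and input constraints.
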